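# When Soft Guidance Becomes Hard Screening: Recovery Times for Masked Predictors in BUGS-Active

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can matter in a joint regression and still be uncorrelated with the response. The sampler BUGS-Active (Das, 2026) is meant to recover such masked predictors by activating coordinates whose coefficient draws are large. We ask how long this takes when at most $K$ of the $p$ predictors can be admitted in this way at a time. Lowering a predictor's guidance multiplier by a factor $R$ changes posterior odds by at most a factor $R$. We show that in the sampler $R$ acts as an exponent.

We first bound the activation probability and the long-run activity of a predictor under any design. We then take a fixed number of signals, one of them masked, nearly orthogonal null predictors, fixed guidance strength and $n\ll p\le n^{O(1)}$. Under regularity conditions, which we verify for Gaussian examples with same-sample guidance, the optimal recovery time is $p^{\gamma+o(1)}$ for an explicit $\gamma$. It is polylogarithmic when $p\log p\ll n^2$ and equals $(p/K)^{R+o(1)}$ when $p\log p\gg n^2$.

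The lower bound covers every adaptive tuning that starts with the predictor inactive, keeps the baseline scale small and keeps the noise variance bounded below. The upper bound uses fixed global parameters, exact local updates and two alternating thresholds. Under the same conditions, one extra active slot, filled by residual correlation, gives polylogarithmic recovery in both regimes.

## 1 Introduction

Genomic regressions often have several hundred times more predictors than observations, and marginal correlations are among the few summaries that remain cheap at this scale. They underlie sure independence screening (Fan and Lv, 2008) and univariate-guided penalization (Chatterjee et al., 2025). Their known weakness is masking: the effects of correlated predictors can cancel, leaving an important variable with no marginal association (Genovese et al., 2012).

Bayesian Univariate-Guided Sparse Regression (BUGS; Das, 2026) addresses this weakness by discarding no variable. Marginal evidence only rescales the local variances of a regularized horseshoe prior (Carvalho et al., 2010; Piironen and Vehtari, 2017). For very large $p$, Das replaces the full sampler by BUGS-Active, which holds most local scales at a small baseline. A scale is released if its predictor ranks high marginally or if its current coefficient draw exceeds a threshold. The second route is presented as a correction to marginal screening, with the caution that it may need more iterations.

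The theory in Das (2026) concerns an idealized active set, under conditions that place all signals in it. It therefore leaves two questions about the algorithm. How many iterations does the correction need? Is the guidance still soft once the threshold is in place?

In this paper, we answer both by studying the competition for places in the active set. An inactive coefficient is drawn almost from its Gaussian baseline prior, so the heavy tails of the horseshoe play no part in its admission. To rank among the $K$ largest of $p$ draws, it must reach about $\sqrt{2\log(p/K)}$ of its competitors' standard deviations. If guidance has divided its variance by $R$, this has probability about $(K/p)^R$. The likelihood can help, but in a well-conditioned design it shifts the draw by only $O(n/\sqrt p)$ standard deviations, whatever the baseline.

Theorems 1 and 2 make the competition precise for arbitrary designs. They show that $R$ of order $n$, against sufficiently many competitors, excludes a predictor for exponentially many iterations, whatever the standardized response. Theorem 3 gives the exact exponent of the best recovery time for a fixed number of signals and nearly orthogonal nulls. It has a transition at $p\log p\asymp n^2$. Theorem 4 shows that a small change to the admission rule removes the slow phase in that setting.

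## 2 Guided Shrinkage and Masked Predictors

### 2.1 Model Setup

The working model is $y=X\beta+\varepsilon$ with $\varepsilon\sim N_n(0,\sigma^2I)$. The design $X$ has nonzero columns $x_1,\dots,x_p$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $a_+=\max(a,0)$.

### 2.2 Guidance Statistics and Prior

Following Das (2026), standardize the values $\log(|x_j^\top y|/n+\epsilon_0)$ across $j$, where $\epsilon_0\ge0$ is an offset, and clip them to $[-C_z,C_z]$. Call the results $z_j$ and put $w_j=e^{\eta z_j}$, where $\eta\ge0$ is the guidance strength. The coefficients are conditionally independent, with

$$
\beta_j\sim N(0,v_j),\qquad v_j=\sigma^2\frac{c^2\tau^2\lambda_j^2w_j}{c^2+\tau^2\lambda_j^2w_j},\qquad \lambda_j\sim C^+(0,1).
$$

Apart from Proposition 1, our results do not depend on how the $z_j$ were obtained.

This prior is soft in a precise sense. Guidance enters only through $\lambda_j\sqrt{w_j}$, which is half-Cauchy with scale $\sqrt{w_j}$. The ratio of two half-Cauchy densities with scales $a<a'$ lies in $[a/a',a'/a]$. Hence, for fixed $\eta$, lowering one $z_j$ by $\Delta$ changes the posterior odds of any event concerning $\beta$ by a factor of at most $e^{\eta\Delta}$.

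### 2.3 Relation to screening and scalable sampling methods

The closest earlier algorithm is the approximate horseshoe sampler of Johndrow et al. (2020). It thresholds within matrix computations but refreshes every local scale, and its error is controlled by perturbation bounds. Narisetty et al. (2019) and Biswas et al. (2022) use the division into active and inactive coordinates to reduce the cost of spike-and-slab sampling.

That a narrow Gaussian spike slows a Gibbs sampler has long been known (George and McCulloch, 1997). Yang et al. (2016), Atchadé (2021) and Jiang (2023) give mixing bounds for variable-selection chains that target a specified posterior. Those bounds do not cover BUGS-Active, which is not built to preserve such a target. We know of no earlier bound on its activation times or long-run behavior.

We borrow three ideas. Exponents of the form $(\sqrt q-\sqrt r)_+^2$ are familiar from sparse signal detection (Donoho and Jin, 2004). The expression of a ridge estimate as an average of subset least-squares estimates is due to Leamer and Chamberlain (1976). The rule in Section 3.2 adapts iterated screening (Fan and Lv, 2008) and ridge-based screening (Wang and Leng, 2016).

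## 3 Posterior Computation

### 3.1 Sampling Scheme

Put $D=\operatorname{diag}(v_1,\dots,v_p)$ and $\Sigma=\sigma^2I+XDX^\top$. Given the scales,

$$
\beta\sim N\big(DX^\top\Sigma^{-1}y,\;D-DX^\top\Sigma^{-1}XD\big).\tag{1}
$$

Fix an integer $K\ge1$ and a guidance budget $G$, the set of permanently active predictors, with $|G|\le K$. A *state* consists of an active set $A\supseteq G$, the global parameters and the local scales. Outside $A$ the local scales equal a baseline $\lambda_0$. We write $v_k^0$ for the value of $v_k$ at $\lambda_k=\lambda_0$. One iteration has three steps.

1. Draw $\beta$ from (1).
2. Among the $K$ largest $|\beta_j|$ with $j\notin G$, keep those above a threshold $t$. These indices and $G$ form the new active set.
3. Update the active local scales, reset the others to $\lambda_0$, and update the global parameters.

Let $\beta^{(i)}$ and $A_i$ be the draw and the active set at iteration $i$, with $|A_0|\le2K$. The activation time of predictor $j$ is $\mathcal T_j=\min\{i:j\in A_i\}$.

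The cap in step 2 is optional in Das (2026). The uncapped chain agrees with ours until more than $K$ predictors outside $G$ exceed the threshold, so our lower bounds on $\mathcal T_j$ apply to it up to that time. These bounds allow any update of the active scales, including slice sampling.

### 3.2 A residual slot

We also study a variant whose step 2 admits one more predictor: the previously inactive $k$ with the largest $|x_k^\top\Sigma^{-1}y|$. The usual algorithm for (1) already solves a linear system in $\Sigma$ (Bhattacharya et al., 2016). Given a factorization of $\Sigma$, this *residual slot* costs $O(np)$ further operations.

## 4 Theoretical Properties

We first treat arbitrary designs and then derive the sharp recovery time. Except in Proposition 1, the data are fixed and probabilities refer to the sampler. Complete proofs are in the Supplementary Material.

### 4.1 Activation and exclusion under arbitrary designs

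Let $\mu_j=\sqrt{v_j}\,|x_j^\top\Sigma^{-1}y|$. This is the size of the mean of $\beta_j$ in (1), measured in prior standard deviations. Our first result shows that, whatever the correlations in $X$, the competition is nearly as severe as it would be among independent draws.

**Theorem 1 (Activation probability).** *Let $X$, $y$ and the state be arbitrary, and let $j$ be inactive. Suppose that at least $N$ other inactive predictors have $v_k\ge Rv_j$. Let $0<\delta<1$ and $M=N-\lceil n/\delta\rceil$, and let $u>0$ satisfy $M\bar\Phi(u)\ge K$. For any threshold, the next iteration activates $j$ with probability at most*

$$
\exp\Big\{-\tfrac12\big(u\sqrt{(1-\delta)R}-\mu_j\big)_+^2\Big\}+\exp\{-M\bar\Phi(u)/4\}.
$$

Rare entry could be harmless if the predictor then stayed long enough. To compare entry with exit, put $\Sigma_{-j}=\Sigma-v_jx_jx_j^\top$ and

$$
\zeta_j=\frac{x_j^\top\Sigma_{-j}^{-1}y}{(x_j^\top\Sigma_{-j}^{-1}x_j)^{1/2}}.
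$$

This is the $z$-statistic for $\beta_j$ with the other coefficients integrated out.

**Theorem 2 (Long-run exclusion).** *Let $X$ and $y$ be arbitrary and $j\notin G$. Let $h\ge1$, $R>0$, $0<\rho\le1$ and the integer $N$ satisfy*

$$
(N-2n)\,\bar\Phi\big(h\sqrt{2/R}\big)\ge K+2h^2.\tag{2}
$$

*Suppose that in every state visited, $|\zeta_j|\le h/3$, $v_j^0\ge\rho^2\sigma^2c^2$, and at least $N$ inactive predictors other than $j$ have $v_k\ge Rv_j^0$. If $j\notin A_0$, then $P(\mathcal T_j\le i)\le2i\,e^{-h^2/3}$. From any start,*

$$
\limsup_{i\to\infty}P(j\in A_i)\le6\rho^{-1}e^{-h^2/4}.
$$

When $N$ is large, (2) allows $h^2$ to be about $R\log\{N/(K+h^2)\}$. The level of evidence $\zeta_j^2$ that the sampler can ignore thus grows almost in proportion to $R$. In the posterior, the same guidance moves log odds by only about $\log R$.

For an extreme case, let $\|y\|^2\le n$ and $\sigma^2\ge\sigma_*^2$, where $0<\sigma_*\le1$. Cauchy–Schwarz gives $\zeta_j^2\le n/\sigma_*^2$. We may therefore take $h^2=9n/\sigma_*^2$ whenever

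$$
R\ge18n/\sigma_*^2,\qquad N\ge2n+7K+126n/\sigma_*^2.
$$

If $\tau^2\lambda_0^2w_k\le c^2$, then $v_k^0/v_j^0\ge\frac12e^{\eta(z_k-z_j)}$. So a gap $\eta(z_k-z_j)\ge\log(36n/\sigma_*^2)$ to $N$ inactive competitors acts as hard screening. Provided $\log(1/\rho)=o(n)$, the long-run probability that $j$ is active is exponentially small in $n$, for every design and every such response. For fixed $\sigma_*$, a gap of that size changes posterior odds by a factor of only $O(n)$.

### 4.2 The sharp recovery time

We now keep $\eta$ fixed and consider a sequence of data sets with $n\to\infty$. Matrix errors are in operator norm. We assume:

* **(A1) Dimensions.** $p/n\to\infty$ and $\log p=O(\log n)$.
* **(A2) Design.** There are a fixed finite set $S$ and a fixed positive definite correlation matrix $\Gamma$ such that, uniformly over $U\subseteq S^c$ with $|U|\le4K$,
$$
n^{-1}[X_S,y,X_U]^\top[X_S,y,X_U]=\operatorname{diag}(\Gamma,I)+o(1).
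$$
Under $\Gamma$, the coefficients $\beta_{0l}$ in the regression of the response on the predictors in $S$ are all nonzero.
* **(A3) Masking.** $S=S_1\cup\{j_*\}$ with $S_1\subseteq G$ and $j_*\notin G$. For $T\subseteq S_1$, let $b_T$ be the partial covariance under $\Gamma$ of predictor $j_*$ and the response, given the predictors in $T$. With $b=b_{S_1}$, we require $|b_T|\le|b|$ for all such $T$.
* **(A4) Guidance.** $\eta$ and $C_z$ are fixed, and a fraction of the predictors bounded away from zero has $z_k=C_z$. With $\bar w=p^{-1}\sum_kw_k$, there is a bounded sequence $\chi\ge0$ such that
$$
(p\bar w)^{-1}\sum_kw_kx_kx_k^\top=I+\chi\,yy^\top/n+o(1).
$$

The term $\chi$ allows for same-sample guidance, which gives extra weight to columns aligned with $y$. We call predictors outside $S$ *null*. The assumptions hold in the basic Gaussian model of masking, with variables standardized in the population.

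**Proposition 1 (Gaussian designs with same-sample guidance).** *Let the rows of $[X_S,y]$ be independent $N(0,\Gamma)$, and let all other entries of $X$ be independent standard normal variables. Suppose that all $\beta_{0l}$ are nonzero and that $j_*$ is the only member of $S$ uncorrelated with the response. Suppose also that $|b_T|\le|b|$ for all $T\subseteq S_1$, which is automatic when $|S|=2$.*

*Assume (A1), $K\ge|S|$ and $K\log p=o(n)$. Compute the guidance as in Section 2.2, and let $G$ index the $K$ largest $|x_j^\top y|$. Then (A2)–(A4) hold, with nonrandom constants and error bounds, on events of probability tending to one.*

Fix $\sigma_*>0$. A tuning is *admissible* if $\sigma^2\ge\sigma_*^2$ and $\tau\lambda_0/c=o(1)$, uniformly over the states visited. Subject to this, the threshold, baseline, active scales and $(\tau,c,\sigma^2)$ may depend on the data and on the past of the chain in any way.

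For $T\subseteq S$, let $\nu_T$ be the residual variance of the response under $\Gamma$ given the predictors in $T$, and put $\nu=\nu_{S_1}$. Define

$$
\alpha=\frac{\log K}{\log p},\qquad R=e^{\eta(C_z-z_{j_*})},\qquad r=\frac{n^2}{p\log p}\cdot\frac{w_{j_*}}{\bar w}\cdot\frac{b^2}{8\sigma_*^2(1+\chi\nu)},
$$

$$
\gamma=\Big(\sqrt{R(1-\alpha)}-\sqrt r\Big)_+^2.
$$

These quantities may vary with $n$.

The *reference tuning* fixes $\sigma^2=\sigma_*^2$ and $\tau=c=1$, and chooses $\lambda_0$ so that $\sum_kv_k^0=\sigma_*^2/(1+\chi\nu)$. It draws the active scales from their full conditionals, and starts from $A_0=G$ with $\lambda_j=1$ on $G$. It is admissible because $\lambda_0^2\asymp1/p$.

Fix $0<d\le\frac14\min_{l\in S}|\beta_{0l}|$. The sampler *recovers $S$ by time $m$* if, with probability tending to one,

$$
S\subseteq A_i\quad\text{and}\quad\{k:|\beta_k^{(i)}|>d\}=S\qquad\text{for all } m\le i\le\exp(n^{1/3}).
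$$

**Theorem 3 (Sharp recovery time).** *Assume (A1)–(A4) and fix $\epsilon>0$.*

*(a) For every admissible tuning with $j_*\notin A_0$, $P(\mathcal T_{j_*}\le p^{\gamma-\epsilon})\to0$.*

*(b) The reference tuning, with a threshold alternating between two suitable values, recovers $S$ by time $p^{\gamma+\epsilon}$.*

*(c) If $\liminf\{\sqrt r-\sqrt{R(1-\alpha)}\}>0$, the reference tuning with a suitable constant threshold recovers $S$ by time $(\log p)^{3|S|+1}$.*

When $p\log p=o(n^2)$, part (c) applies, and a well-tuned correction works quickly. When $n^2=o(p\log p)$, the best possible time is

$$
(p/K)^{R+o(1)},\qquad R=e^{\eta(C_z-z_{j_*})}.
$$

For $R=1$, this matches the time needed to activate $j_*$ by trying $K$ predictors at random in each iteration. For $R$ bounded away from one it is polynomially worse, and the dependence on $\eta$ is doubly exponential.

For illustration, take $\epsilon_0=0$ in Proposition 1. Then $z_{j_*}$ is asymptotically the clipped, standardized value of $\log|Z|$ for a standard normal $Z$. With $C_z=2$ its median is about $0.22$, so $\eta=1$ gives a median $R$ of about six.

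Neither obstacle affects a rule that examines the residual correlation directly.

**Theorem 4 (Recovery with a residual slot).** *Assume (A1)–(A4). The variant of Section 3.2, with the reference tuning and constant threshold $d$, recovers $S$ by time $(\log p)^{3|S|+1}$, whatever the values of $R$ and $r$.*

## 5 Discussion

The BUGS prior is soft because half-Cauchy densities change little under rescaling. Resetting inactive scales replaces the resulting heavy-tailed prior by a single Gaussian, whose tail probabilities are raised to roughly the power $R$ when its variance is divided by $R$. A common threshold then turns a moderate prior preference into a large barrier.

The transition at $p\log p\asymp n^2$ has a separate cause. A narrow baseline lets the likelihood move a draw very little. A wide baseline lets the inactive predictors jointly absorb the residual. The best compromise gives a shift of order $n/\sqrt p$ standard deviations.

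In the correlated simulations of Das (2026), the true positive rate of BUGS-Active is $0.98$, $0.49$ and $0.45$ at $p/n^2=0.25$, $2.5$ and $4$. This agrees in direction with Theorem 3, but those experiments do not isolate the mechanism, and we report no new ones. In finite samples few predictors may reach the upper clip. Theorem 1, applied to competitors above a lower guidance level, is then the appropriate tool.

Theorem 3 holds $\eta$ fixed, whereas Theorems 1 and 2 allow it to be learned as long as their variance conditions hold. The upper bounds use fixed, problem-dependent tuning and exact local draws. We do not know whether a constant threshold attains $\gamma$ in the slow phase. Finally, the residual slot restores support recovery, but we do not claim that it makes the sampler exact.

## Supplementary Material

We repeatedly use two facts. First, $2\bar\Phi(a)\le e^{-a^2/2}$ for $a\ge0$. Second, the absolute value of a normal variable of given variance is stochastically smallest when its mean is zero. In Sections S2–S5, $c_1$ and $C$ denote positive constants that do not depend on $n$ and may change between lines.

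### S1 Proofs of Theorems 1 and 2

**Lemma 1 (Competition).** *Let $\beta$ follow (1), and consider $N$ predictors other than $j$ with $v_k\ge\underline v$. Let $0<\delta<1$, $u>0$ and $M=N-\lceil n/\delta\rceil\ge1$. Conditionally on $\beta_j$, the number of these predictors with $|\beta_k|>u\sqrt{(1-\delta)\underline v}$ stochastically dominates $\operatorname{Bin}(M,2\bar\Phi(u))$.*

*Proof.* For an index set $B$, put $\Sigma_{-B}=\sigma^2I+\sum_{k\notin B}v_kx_kx_k^\top$. Given $\beta_B$, the other coefficients follow (1) with the columns in $B$ removed and response $y-X_B\beta_B$. Hence, for $k\notin B$,

$$
\operatorname{Var}(\beta_k\mid\beta_B)=v_k(1-\ell_k),\qquad\ell_k=v_kx_k^\top\Sigma_{-B}^{-1}x_k.
$$

Moreover $\sum_{k\notin B}\ell_k=\operatorname{tr}(I-\sigma^2\Sigma_{-B}^{-1})\le n$. Among any $\lceil n/\delta\rceil$ indices outside $B$, one therefore has $\ell_k\le\delta$.

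Start from $B=\{j\}$, add such an index from the $N$ given predictors, and repeat until $M$ have been added. This ordering is deterministic, because conditional variances do not depend on $\beta_B$. Given $\beta_j$ and its predecessors, each selected coefficient is normal with variance at least $(1-\delta)\underline v$. It exceeds the stated level in absolute value with conditional probability at least $2\bar\Phi(u)$. Sequential coupling with independent Bernoulli variables completes the proof. ∎

If $M\bar\Phi(u)\ge K$, the binomial mean is at least $2K$. Chernoff's bound then gives

$$
P(\text{fewer than }K\text{ exceedances}\mid\beta_j)\le e^{-M\bar\Phi(u)/4}.\tag{3}
$$

*Proof of Theorem 1.* Take $\underline v=Rv_j$. If $j$ is activated, then either there are fewer than $K$ exceedances or $|\beta_j|>u\sqrt{(1-\delta)Rv_j}$. The first event is bounded by (3). For the second, $\beta_j$ has mean of size $\mu_j\sqrt{v_j}$ and variance at most $v_j$, so the Gaussian tail bound applies. ∎

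*Proof of Theorem 2.* Put $a=x_j^\top\Sigma_{-j}^{-1}x_j$ and $q=x_j^\top\Sigma_{-j}^{-1}y$. By the Sherman–Morrison formula, $\beta_j\sim N(m,\varsigma^2)$ with

$$
m=\frac{v_jq}{1+v_ja},\qquad\varsigma^2=\frac{v_j}{1+v_ja}.
$$

Thus $\mu_j\le|\zeta_j|/2\le h/6$ and $m^2/\varsigma^2\le\zeta_j^2\le h^2/9$.

Apply Theorem 1 with $\delta=1/2$ and $u=h\sqrt{2/R}$. An inactive $j$ enters with probability at most

$$
e^{-25h^2/72}+e^{-h^2/2}\le p_{\rm in}:=2e^{-h^2/3}.
$$

A union bound over iterations gives the first claim.

For the second, note that for $W\sim N(0,\varsigma^2)$ and $a'>0$,

$$
P(|\beta_j|\le a')=e^{-m^2/(2\varsigma^2)}\,\mathbb E\big[\cosh(mW/\varsigma^2)\mathbf 1\{|W|\le a'\}\big]\ge e^{-h^2/18}P(|W|\le a').
$$

Take $a'=h\sqrt{v_j^0}$. Since $\varsigma^2\le\sigma^2c^2$, we have $a'/\varsigma\ge\rho$, and so $P(|W|\le a')\ge2\rho/3$.

Now use (3) with $\underline v=Rv_j^0$. Given $\beta_j$, at least $K$ competitors exceed $a'$ with probability at least $1-e^{-3/4}>1/2$. An active $j$ therefore leaves with probability at least $p_{\rm out}:=\rho e^{-h^2/18}/3$. It follows that

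$$
P(j\in A_{i+1})\le(1-p_{\rm out})P(j\in A_i)+p_{\rm in}.
$$

The upper limit is at most $p_{\rm in}/p_{\rm out}\le6\rho^{-1}e^{-h^2/4}$. ∎

### S2 Conditional moments in every state

Put $V=\sum_{k=1}^pv_k^0$ and $\omega=\sigma^2+V$. The $w_k$ are bounded above and below, so admissibility gives, uniformly in $k$,

$$
v_k^0=(1+o(1))\frac{Vw_k}{p\bar w}.\tag{4}
$$

For $T\subseteq S$, let $\beta^T$ be the coefficient vector in the regression under $\Gamma$ of the response on the predictors in $T$, padded with zeros.

**Lemma 2 (Conditional moments).** *Assume (A1)–(A4). For each admissible state with $|A|\le3K$ there are probability weights $(\pi_T)_{T\subseteq A\cap S}$ for which the following hold, uniformly over states and over $k$. Put $H=\omega+\chi V\sum_T\pi_T\nu_T$, so that $H\asymp\omega$.*

*(i) If $j_*\notin A$, then $x_{j_*}^\top\Sigma^{-1}y=(n/H)\{\sum_T\pi_Tb_T+o(1)\}$. If $k\notin A\cup S$, then $x_k^\top\Sigma^{-1}y=o(n/\omega)$.*

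*(ii) If $k\in A$, then $\beta_k$ has mean $(\omega/H)\sum_T\pi_T\beta_k^T+o(1)$ and variance $O(\omega/n)$.*

*(iii) If $l\in A\cap S$, then $\sum_{T\not\ni l}\pi_T\le C\omega/(nv_l)$.*

*Proof.* Write $\Sigma=\Sigma_0+X_AD_AX_A^\top$. By (A2) and (4), $\|\sum_{k\in A}v_k^0x_kx_k^\top\|=O(Vn/p)=o(V)$. Together with (A4) and (4), this gives

$$
\Sigma_0=\omega I+\chi Vyy^\top/n+F,\qquad\|F\|=o(\omega).
$$

Put $\Sigma_1=\omega I+X_AD_AX_A^\top$. For $B\subseteq A$, let $P_B$ project onto the span of $X_B$, and let $X_B^+=(X_B^\top X_B)^{-1}X_B^\top$, padded with zero rows. The Leamer–Chamberlain identity reads

$$
D_AX_A^\top\Sigma_1^{-1}=\sum_{B\subseteq A}\tilde\pi_BX_B^+,\qquad\tilde\pi_B\propto\det(D_BX_B^\top X_B/\omega),\tag{5}
$$

where the weights sum to one.

To verify (5), rescale so that $\omega=1$ and multiply by $\det(I+D_AX_A^\top X_A)=\sum_B\det(D_BX_B^\top X_B)$. The left side becomes $\operatorname{adj}(I+D_AX_A^\top X_A)D_AX_A^\top$. This is affine in each $v_k$, because the adjugate is and its $k$th column does not involve $v_k$. Setting $v_k=0$ off $B$ and letting $v_k\to\infty$ on $B$ shows that the coefficient of $\prod_{k\in B}v_k$ is $\det(X_B^\top X_B)X_B^+$, as required.

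Multiplying (5) by $X_A$ gives $\omega\Sigma_1^{-1}=\sum_B\tilde\pi_B(I-P_B)$. Define $\pi_T=\sum_{B:B\cap S=T}\tilde\pi_B$. The Gram matrices in (A2) are uniformly well conditioned. With $T=B\cap S$, we therefore have, uniformly,

$$
X_B^+y=\beta^T+o(1),\qquad y^\top(I-P_B)y/n=\nu_T+o(1).
$$

Likewise, for $k\notin A$, the quantity $x_k^\top(I-P_B)y/n$ is $b_T+o(1)$ if $k=j_*$ and $o(1)$ if $k$ is null.

Let $f=\Sigma^{-1}y$, so that $\|f\|=O(\sqrt n/\omega)$. Then

$$
f=\Sigma_1^{-1}(\theta y-Ff),\qquad\theta=1-\chi Vy^\top f/n,\qquad\|Ff\|=o(\sqrt n).
$$

Taking the inner product with $y$ gives $\theta(1+\chi Vy^\top\Sigma_1^{-1}y/n)=1+o(1)$, and hence $\theta=\omega/H+o(1)$. Taking the inner product with $x_k$ proves (i).

Applying $D_AX_A^\top$ to $f$, and using (5) with $\|X_B^+\|=O(n^{-1/2})$, gives the mean in (ii). The variance bound follows from $\operatorname{Cov}(\beta_A)=(D_A^{-1}+X_A^\top\Sigma_0^{-1}X_A)^{-1}$ and $\|\Sigma_0\|=O(\omega)$.

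Finally, for $l\notin B$,

$$
\tilde\pi_{B\cup\{l\}}/\tilde\pi_B=v_l\|(I-P_B)x_l\|^2/\omega\ge c_1nv_l/\omega.
$$

Summing over $B$ proves (iii). ∎

### S3 Proof of Theorem 3(a)

Since $\beta_{0j_*}\ne0$, we have $b\ne0$. Also $R$ is bounded, and (A1)–(A2) force $K\le n$. If $r\ge R$, then $\gamma=0$ and there is nothing to prove. We may thus assume $r<R$.

Consider any state in which $j_*$ is inactive. For $T\subseteq S_1$ we have $|b_T|\le|b|$ and $\nu_T\ge\nu$. Lemma 2(i) and (4) give

$$
\mu_{j_*}^2\le(1+o(1))\frac{n^2b^2w_{j_*}}{p\bar w}\cdot\frac{V}{\{\sigma_*^2+V(1+\chi\nu)\}^2}\le(1+o(1))\,2r\log p.\tag{6}
$$

The second step uses $(a+a')^2\ge4aa'$, with equality when $V=\sigma_*^2/(1+\chi\nu)$.

By (A4) and (4), some $N\asymp p$ other inactive predictors have variance at least $(1-o(1))Rv_{j_*}$. Apply Theorem 1 with $\delta=\sqrt{n/p}$, so that $M\asymp p$, and choose $u$ by $M\bar\Phi(u)=K+\log^2p$. Then $u^2=2(1-\alpha)\log p+o(\log p)$.

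The activation probability is therefore at most $p^{-\gamma+o(1)}$, uniformly over states. A union bound over $p^{\gamma-\epsilon}$ iterations completes the proof. ∎

### S4 Proofs of Theorem 3(b), Theorem 3(c) and Theorem 4

We use the reference tuning throughout. Then $\omega\asymp1$, $v_k^0\asymp1/p$ and $r\log p\asymp n^2/p$. With or without the residual slot, $|A|\le3K$, so Lemma 2 applies in every state.

Put $\xi_l=\lambda_l^{-2}$, so that $1/v_l=(1+\xi_l/w_l)/\sigma^2$. For a draw $\beta_l$, define

$$
\vartheta_l=\beta_l^2/(2\sigma^2w_l),\qquad L_l=\log(1+1/\vartheta_l).
$$

**Lemma 3 (Local update).** *Given $\beta$, the updated active scales are independent and satisfy, for $a\ge0$,*

$$
P(\xi_l>a)\le e^{-\vartheta_la},\qquad P(\xi_l\le1)\ge\frac{0.4}{1+L_l},\qquad\mathbb E\log(1+\xi_l)\le0.7L_l+1.
$$

*Proof.* Drop the index. The full conditional density of $\xi$ is proportional to

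$$
\sqrt{1/\xi+1/w}\;\frac{e^{-\vartheta\xi}}{1+\xi}.
$$

The first factor decreases, so $\xi$ is stochastically smaller than a variable $\xi'$ with density proportional to $e^{-\vartheta\xi}/(1+\xi)$. For the same reason, $\xi'$ is stochastically smaller than an exponential variable of rate $\vartheta$. This proves the first bound.

The variable $Y=\log(1+\xi')$ has a decreasing density, and $P(Y>L+a)\le\exp(-e^a)$ for $a\ge0$. Concavity of its distribution function gives

$$
P(Y\le\log2)\ge(1-e^{-1})\min\{1,(\log2)/L\}\ge0.4/(1+L).
$$

Also $\mathbb E(Y\mid Y\le L)\le L/2$. Hence $\mathbb EY\le\frac12(1+e^{-1})L+\int_0^\infty\exp(-e^a)\,da\le0.7L+1$. ∎

**Step 1: Recovery persists.** Call a state *locked* if $S\subseteq A$ and $\xi_l\le\sqrt n$ for all $l\in S$. By Lemma 2, in every state each null coefficient has mean $o(1)$ and variance $O(1/n)$. Thus

$$
P\Big(\max_{k\notin S}|\beta_k|>d\Big)\le e^{-c_1n}.\tag{7}
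$$

In a locked state, Lemma 2(iii) gives $\pi_S=1-o(1)$. Since $\chi V\nu_S\le\chi V\nu\le\omega$, we have $\omega/H\ge1/2-o(1)$. Each signal coefficient then has mean of size at least $2d-o(1)$ and variance $O(1/n)$.

With probability at least $1-e^{-c_1n}$, the next draw therefore satisfies $\{k:|\beta_k|>d\}=S$. On this event $j_*$ stays active under any threshold of at most $d$. By Lemma 3, the new state is locked with probability at least $1-e^{-c_1\sqrt n}$. A union bound over $\exp(n^{1/3})$ iterations shows that it suffices to reach a locked state once.

**Step 2: The scales in $S_1$ do not collapse.** Let $l\in S_1$. The variance of $\beta_l$ in (1), even given any other coordinates, is at least

$$
(1/v_l+\|x_l\|^2/\sigma^2)^{-1}\ge\frac{c_1}{n(1+\xi_l)}.\tag{8}
$$

Since $\mathbb E\log(1+Z^{-2})<\infty$ for a standard normal $Z$, the next draw has $\mathbb EL_l\le\log(1+\xi_l)+C\log n$. Write $L_{l,i}$ for the value at iteration $i$. Lemma 3 gives $\mathbb EL_{l,i+1}\le0.7\,\mathbb EL_{l,i}+C\log n$. The chain starts at $\xi_l=1$, so $\sup_i\mathbb EL_{l,i}\le C\log n$, and

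$$
\sup_iP(L_{l,i}>\log^2p)\to0.\tag{9}
$$

**Step 3: The entry threshold.** Fix $\delta>0$ small enough that $2\delta\sqrt R\le1/2$ for all $n$. Let $\bar v=\max_kv_k^0$ and define

$$
t=\sqrt{2\bar v\log p}\,\big(\sqrt{1-\alpha+\delta}+\delta\sqrt r\big),
$$

$$
u_0=\sqrt{2\log p}\,\Big(\sqrt{R(1-\alpha+2\delta)}-(1-2\delta\sqrt R)\sqrt r\Big)_+.
$$

For large $n$ we have $1/p\le t\le d$. Whenever $u_0>0$, $r$ is bounded. Consequently $u_0=O(\sqrt{\log p})$ and

$$
\phi(u_0+1)\ge p^{-\gamma-C\sqrt\delta-o(1)},\tag{10}
$$

where $C$ does not depend on $\delta$.

In every state, an inactive null coefficient has variance at most $\bar v$. By Lemma 2(i), its mean is $o(n/p)=o(\sqrt{\bar v\,r\log p})$. Therefore

$$
P(|\beta_k|>t)\le p^{-(1-\alpha+\delta/2)}=Kp^{-1-\delta/2}.\tag{11}
$$

The slack in $t$ means that (11) also survives a further shift of the mean by $o(\sqrt{\bar v\log p})$.

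**Step 4: One trial.** Call iteration $i$ *good* if both of the following hold:

* $L_{l,i}\le\log^2p$ for every $l\in S\cap A_i$;
* $A_i$ has fewer than $K/2$ members outside $G\cup S$.

Goodness is determined before the scales are updated at iteration $i$. Suppose that $i$ is good and that iteration $i+1$ uses threshold $t$. We claim that, given the history up to that scale update, the state is locked at the end of iteration $i$ or $i+1$ with probability at least

$$
Q=c_1\phi(u_0+1)(\log p)^{-3|S|}.\tag{12}
$$

By Lemma 3, the update gives $\xi_l\le1$ for all $l\in S\cap A_i$ with probability at least $c_1(\log p)^{-2|S|}$. Condition on such an outcome. If $j_*\in A_i$, the state is locked.

Otherwise Lemma 2(iii) gives $\pi_{S_1}=1-o(1)$. Both inequalities in (6) are then asymptotic equalities, so $\mu_{j_*}=(1+o(1))\sqrt{2r\log p}$. Write the next draw as $\beta_{j_*}=\pm(|m|+\varsigma Z)$, where $m$ is its mean and $Z$ is standard normal. By (1) and (4),

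$$
\varsigma^2=(1-O(n/p))v_{j_*}^0,\qquad\bar v=(1+o(1))Rv_{j_*}^0.
$$

Hence $(t-|m|)/\varsigma\le u_0$ for large $n$. The event $u_0<Z\le u_0+1$ has probability at least $\phi(u_0+1)$ and implies $|\beta_{j_*}|>t$.

Condition on such a value of $Z$. For an inactive null $k$,

$$
|\operatorname{Cov}(\beta_k,Z)|=v_k^0v_{j_*}^0|x_k^\top\Sigma^{-1}x_{j_*}|/\varsigma=O(np^{-3/2}).
$$

Conditioning thus shifts the mean of $\beta_k$ by $o(\sqrt{\bar v\log p})$ and does not increase its variance. So (11) still holds. By Markov's inequality, fewer than $K/2$ inactive nulls exceed $t$, with probability $1-o(1)$. Since $i$ was good, fewer than $K$ nulls outside $G$ then exceed $t$ in total, and $j_*$ is admitted.

By (8), with conditional probability $1-o(1)$ we also have $|\beta_l|\ge1/p$ for all $l\in S_1$. Then $L_l\le C\log p$ for all $l\in S$. By Lemma 3, the following scale update locks the state with probability at least $c_1(\log p)^{-|S|}$. Multiplying these probabilities proves (12).

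**Step 5: Repeated trials.** Make a trial at each of the iterations $1,3,\dots,2J-1$. Each outcome is determined before the next trial begins. Suppose that each of these iterations is good with probability $1-o(1)$, uniformly. By Markov's inequality, at least half are good with probability $1-o(1)$. Conditioning successively at the good trials gives

$$
P(\text{no locked state by the end of iteration }2J)\le o(1)+(1-Q)^{J/2}.\tag{13}
$$

*Proof of Theorem 3(b).* Use threshold $d$ at odd iterations and $t$ at even ones. If $j_*\in A_i$, then $|\beta_{j_*}^{(i)}|>t\ge1/p$, so $L_{j_*,i}\le\log^2p$ for large $n$. By (7) and (9), every odd iteration is good with probability $1-o(1)$, uniformly. Take $J=\lfloor p^{\gamma+\epsilon}/3\rfloor$. For small enough $\delta$, (10) gives $JQ\to\infty$. The result follows from (13) and Step 1. ∎

*Proof of Theorem 3(c).* For small enough $\delta$ and large $n$, we have $u_0=0$. Use threshold $t$ throughout and take $J=\lfloor(\log p)^{3|S|+1}/3\rfloor$. By (11), the expected number of null activations in $2J$ iterations is at most $2JKp^{-\delta/2}=o(K)$. Since $A_0=G$, the second condition for goodness holds at all these iterations with probability $1-o(1)$. The first holds as before. Again $JQ\to\infty$, and (13) and Step 1 apply. ∎

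*Proof of Theorem 4.* Steps 1 and 2 are unchanged. Drop the second condition from the definition of goodness. The occupant of the residual slot is determined before $\beta$ is drawn, and an inactive $\beta_{j_*}$ has variance of order $1/p$. Hence $P(j_*\in A_i,\ |\beta_{j_*}^{(i)}|<1/p)=O(p^{-1/2})$. Together with (9), this shows that every iteration is good with probability $1-o(1)$, uniformly.

Proceed as in Step 4 until $\xi_l\le1$ on $S\cap A_i$. If $j_*$ is active, the state is locked. If not, Lemma 2 gives $|x_{j_*}^\top\Sigma^{-1}y|\asymp n$, while every other inactive predictor has score $o(n)$. So $j_*$ takes the slot at the next iteration.

With probability $1-o(1)$, all signal coefficients in that iteration have size at least $1/p$. The scale update then locks the state with probability at least $c_1(\log p)^{-|S|}$. Thus (13) holds with $Q=c_1(\log p)^{-3|S|}$, and $J=\lfloor(\log p)^{3|S|+1}/3\rfloor$ trials suffice. ∎

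### S5 Proof of Proposition 1

*Assumption (A2).* For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+a$ of $\sqrt n$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to $[X_S,y,X_U]$ after whitening. Take a union bound over the at most $(p+1)^{4K}$ choices of $U$, with $K\log p\ll a^2\ll n$.

*Assumption (A3).* Put $\hat y=y/\|y\|$ and $g_k=x_k^\top\hat y$. Given $y$, the $g_k$ with $k\notin S_1$ are independent standard normal variables. Their largest absolute value is $O_P(\sqrt{\log p})$, whereas $|g_l|/\sqrt n$ has a positive limit for $l\in S_1$. Thus $S_1\subseteq G$ with probability tending to one. By exchangeability, $P(j_*\in G)\le K/(p-|S_1|)\to0$.

*Assumption (A4).* Put $a=n\epsilon_0/\|y\|$ and

$$
\psi(g)=(1+a)\log\frac{|g|+a}{1+a}.
$$

Standardization is invariant under increasing affine maps, so the guidance may be computed from the values $\psi(g_k)$. Concavity of the logarithm gives $\log|g|\le\psi(g)\le|g|-1$.

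The indices in $S_1$ contribute $O_P(n/p)$ to $p^{-1}\sum_k\psi(g_k)^2$. By the law of large numbers, the empirical mean and standard deviation of the $\psi(g_k)$ are therefore at most a constant $C$, with probability tending to one. Every $k$ with $\log|g_k|\ge C(1+C_z)$ then has $z_k=C_z$. These indices make up a positive limiting fraction of all predictors.

For null $k$, write $x_k=g_k\hat y+\tilde x_k$. Condition on $y$, $X_S$ and all the $g_k$. This fixes the bounded weights $w_k$, and leaves the $\tilde x_k$ independent and standard normal on $y^\perp$. Bernstein's inequality on a $1/4$-net of the unit sphere, of size at most $9^n$, gives

$$
\Big\|\frac1p\sum_{k\notin S}w_k\big\{\tilde x_k\tilde x_k^\top-(I-\hat y\hat y^\top)\big\}\Big\|=O_P\big(\sqrt{n/p}\big).
$$

The cross term $p^{-1}\sum_{k\notin S}w_kg_k\tilde x_k$ has expected squared norm $O(n/p)$. The columns in $S$ contribute $O_P(n/p)$. Since $\|y\|^2/n\to1$ in probability, the expansion in (A4) holds with coefficient

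$$
\chi'=(p\bar w)^{-1}\sum_{k\notin S}w_kg_k^2-1.
$$

With probability tending to one, $\chi'$ is bounded by a constant. Because $w_k$ is nondecreasing in $|g_k|$, Chebyshev's sum inequality gives $\chi'\ge-o_P(1)$. Taking $\chi=\max(\chi',0)$ completes the proof. ∎
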